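# Structural Results for Markov Decision Processes using Self-Consistent Interval Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy proved that a finite Markov decision process (MDP) has a monotone optimal policy if its rewards and transition probabilities are monotone in the state and satisfy an interval dominance inequality, called $\mathcal I$, with common multipliers. These assumptions force $\mathcal I$ for every increasing continuation value. This paper requires $\mathcal I$ only for continuation values whose regrets are themselves consistent with $\mathcal I$. This gives strictly weaker sufficient conditions for discounted and finite horizon MDPs. For given multipliers, we then prove a characterization with no assumptions on the rewards or transition matrices. A polynomial size linear programming test passes if and only if every optimal policy of the discounted MDP is monotone whenever an adversary adds rewards from a finite menu of $\mathcal I$-neutral subsidies. For unit multipliers, these are payments that depend only on the action. With one-element menus, the same question is coNP-hard. Examples include tri-diagonal MDPs with convex cost-to-go, and perturbed bi-diagonal MDPs with sigmoidal costs.

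## 1 Introduction

A structural result for an MDP gives conditions on the model under which some optimal policy $\mu^*(x)$ is increasing in the state $x$. (Increasing and decreasing are meant weakly.) The classical conditions make the $Q$ function of Bellman's equation supermodular [Puterman, 1994; Topkis, 1998].

Krishnamurthy [2023] replaced supermodularity by a sufficient condition for the interval dominance order of Quah and Strulovici [2009]. Let the states be $1,\dots,X$ and the actions $1,\dots,A$, where $X,A\ge2$. Fix multipliers $\alpha_{x,a}>0$ that are increasing in $a$. For an $X\times A$ array $\phi$, and $x<X$, $a<A$, define

$$L\phi(x,a)=\phi(x+1,a+1)-\phi(x+1,a)-\alpha_{x,a}\,[\phi(x,a+1)-\phi(x,a)].\tag{1}$$

Condition $\mathcal I$ is $L\phi\ge0$, and supermodularity is the case $\alpha\equiv1$. Inequalities between arrays, including strict ones, hold entry by entry.

The main theorem of Krishnamurthy [2023] imposes $\mathcal I$ separately on the rewards and on the transition probabilities. The $Q$ function then satisfies $\mathcal I$ for *every* increasing continuation value. This is more than dynamic programming needs, and it fails for simple controlled random walks. Our starting point is that $\mathcal I$ constrains the value function in turn: it implies linear inequalities between the regrets in neighboring states.

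**Main Results.** The state and action spaces are finite, and $\alpha$ is given.

1. Theorem 1 proves the existence of monotone optimal policies under conditions strictly weaker than those of Krishnamurthy [2023, Theorem 1]. It does not require the rewards or the transition probabilities to satisfy $\mathcal I$ separately.
2. Theorem 2 gives necessary and sufficient conditions for monotonicity to persist when an adversary chooses among subsidies that leave (1) unchanged. In the discounted case it applies to arbitrary rewards and transition matrices, and it is checked by $(X-1)(A-1)$ linear programs in $X$ variables. In the finite horizon case it is a converse to Theorem 1.
3. Proposition 2 shows that without the adversary the discounted question is coNP-hard, already for $\alpha\equiv1$.

Corollaries 1 and 2 address, for specific model classes, two issues raised by Krishnamurthy [2023]: convex value functions without supermodularity, and optimal allocation with perturbed bi-diagonal matrices. Corollary 3 solves the discounted test in closed form for these matrices. It covers sigmoidal costs for which value iteration passes through non-monotone policies.

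Propagating a property by induction is a standard method [Smith and McCardle, 2002; Koole, 2006]. Glasserman and Yao [1994] and Altman and Stidham [1995] propagate submodularity under assumptions on interchanging the order of transitions. Theorem 1 belongs to this tradition, but allows multipliers and finds the inductive step by linear programming. For two actions, Niño-Mora [2020] gives sufficient conditions for threshold policies to be optimal at every action price. The static precursor of Theorem 2 is the result of Milgrom and Shannon [1994] that single crossing under all price perturbations amounts to increasing differences.

## 2 Background. Interval Dominance based Results

Let $r(x,a)$ be the reward and $P_x(a)$ the $x$-th row of the transition matrix $P(a)$. We identify a vector $V\in\mathbb R^X$ with the array $(x,a)\mapsto V(x)$, so $LV=0$. Write $PV$ for the array $(x,a)\mapsto P_x(a)V$, and set

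$$Q_V=r+\rho\,PV,\qquad TV(x)=\max_aQ_V(x,a).\tag{2}$$

In the discounted MDP, $\rho\in(0,1)$ and the value function is the fixed point $V^*=TV^*$. By an optimal policy we mean a selection $\mu^*(x)\in\arg\max_aQ_{V^*}(x,a)$. In the MDP with horizon $N$ and terminal reward $\tau$, we allow $\rho\in(0,1]$. There $V_N=\tau$, $V_k=TV_{k+1}$ and $\mu_k^*(x)\in\arg\max_aQ_{V_{k+1}}(x,a)$ for $0\le k<N$.

Note that $LQ_V(x,a)=Lr(x,a)+\rho\,\ell_{x,a}V$, where

$$\ell_{x,a}=P_{x+1}(a+1)-P_{x+1}(a)-\alpha_{x,a}[P_x(a+1)-P_x(a)].$$

#### Monotone Policies using Condition $\mathcal I$

The known sufficient conditions are:

- **(A1)** $r(x,a)$ is increasing in $x$.
- **(A2)** $P_x(a)$ is increasing in $x$ in first order stochastic dominance.
- **(A3)** $Lr\ge0$.
- **(A4)** $\sum_{j\ge l}\ell_{x,a}(j)\ge0$ for all $x,a,l$.
- **(A5)** $\tau$ is increasing.

Here (A3) and (A4) are assumptions (A6)–(A8) of Krishnamurthy [2023], written for adjacent states. His inequalities for distant states follow by taking products of the multipliers.

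**Proposition 1** ([Krishnamurthy, 2023, Theorem 1]). *(i) Under (A1)–(A4), the discounted MDP has an increasing optimal policy. (ii) Under (A1)–(A5), the finite horizon MDP has a sequence of increasing optimal policies.*

## 3 MDP Structural Results using Regret Inequalities

The *regret* of an array $\phi$ is the array $\max_b\phi(x,b)-\phi(x,a)$. Lemma 1 below shows that if $L\phi\ge0$, then the regret lies in the polyhedral cone $\mathcal R$ of arrays $\psi$ satisfying:

- **(R1)** $\psi\ge0$.
- **(R2)** $L\psi\le0$.
- **(R3)** $\psi(x+1,1)\ge\alpha_{x,1}\,\psi(x,1)$ for $x<X$.
- **(R4)** $\psi(x+1,A)\le\alpha_{x,A-1}\,\psi(x,A)$ for $x<X$.

Let $\mathcal V\subseteq\mathbb R^X$ be a polyhedral cone that records what is already known about the value function. We assume:

- **(B1)** $T\mathcal V\subseteq\mathcal V$.
- **(B2)** $\tau\in\mathcal V$ and $LQ_\tau\ge0$. In the discounted case, we only require that some such vector $\tau$ exists.

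Write $\langle\nu,\phi\rangle=\sum_{j,b}\nu(j,b)\phi(j,b)$. For each $x<X$ and $a<A$, we assume that there is an array $\nu$, which may depend on $(x,a)$, such that:

- **(B3)** $Lr(x,a)+\rho\langle\nu,r\rangle\ge0$.
- **(B4)** $\ell_{x,a}V\ge\langle\nu,V\rangle$ and $\langle\nu,PV\rangle\ge0$ for all $V\in\mathcal V$.
- **(B5)** $\langle\nu,\psi\rangle\ge0$ for all $\psi\in\mathcal R$.

*Remarks.* (i) (B1) is automatic for $\mathcal V=\mathbb R^X$. Under (A1) and (A2), it holds for the cone of increasing vectors.

(ii) (B4) and (B5) do not involve the rewards. Like (A3), condition (B3) is one linear inequality in $r$ for each $(x,a)$. It lets the rewards of the next period make up for a violation of (A3).

(iii) By Farkas' lemma, (B5) says that $\langle\nu,\psi\rangle\ge0$ is a nonnegative combination of (R1)–(R4). For either cone in Remark (i), finding $\nu$ is therefore a linear feasibility problem with $O(XA)$ variables and constraints.

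**Main Result.**

**Theorem 1.** *Assume (B1)–(B5).*

*(i) In the discounted MDP, $Q_{V^*}$ satisfies $\mathcal I$, and there is an increasing optimal policy.*

*(ii) For every finite horizon $N$, each $Q_{V_{k+1}}$ satisfies $\mathcal I$, and there are increasing optimal policies $\mu_0^*,\dots,\mu_{N-1}^*$.*

*Remark.* Proposition 1 follows by taking $\nu=0$ and $\mathcal V$ the cone of increasing vectors. Then (B3) is (A3), (B4) is (A4), and (B2) holds for every increasing $\tau$. Sec. 3.1 shows that the extension is strict even among MDPs that satisfy (A1), (A2) and (A5).

**Proof:** For all $V,W\in\mathbb R^X$, expanding (2) gives

$$LQ_W(x,a)=\big[Lr(x,a)+\rho\langle\nu,r\rangle\big]+\rho\big[\ell_{x,a}W-\langle\nu,W\rangle\big]+\rho^2\langle\nu,PV\rangle+\rho\langle\nu,W-Q_V\rangle .$$

Hence (B3)–(B5) imply

$$V,W\in\mathcal V,\quad W-Q_V\in\mathcal R\quad\Longrightarrow\quad LQ_W\ge0.\tag{3}$$

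Suppose $V\in\mathcal V$ and $LQ_V\ge0$. Then $TV\in\mathcal V$ by (B1), and $TV-Q_V\in\mathcal R$ by Lemma 1 below. So (3) gives $LQ_{TV}\ge0$. By (B2) and induction, $LQ_{T^n\tau}\ge0$ for all $n$. If $\rho<1$, then $T^n\tau\to V^*$, so $LQ_{V^*}\ge0$. In both cases the largest maximizer is increasing by Lemma 1. $\square$

The following lemma was used above. Its statements about maximizers are known from Quah and Strulovici [2009]; the same short argument gives the regret inequalities.

**Lemma 1.** *If $L\phi\ge0$, then the regret of $\phi$ lies in $\mathcal R$, and the largest maximizer of $\phi(x,\cdot)$ is increasing in $x$. If $L\phi>0$, every selection of maximizers is increasing.*

**Proof:** Put $\alpha_{x,A}=\alpha_{x,A-1}$. For any array $\psi$, let $\delta_x(a)=\psi(x+1,a)-\alpha_{x,a}\psi(x,a)$. Then (R3) and (R4) read $\delta_x(1)\ge0\ge\delta_x(A)$, and

$$\delta_x(a+1)-\delta_x(a)=L\psi(x,a)-(\alpha_{x,a+1}-\alpha_{x,a})\,\psi(x,a+1).\tag{4}$$

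Let $\psi$ be the regret of $\phi$. Then $\psi\ge0$ and $L\psi=-L\phi\le0$, so $\delta_x$ is decreasing. Let $a$ be a maximizer at $x$ and $b$ a maximizer at $x+1$. Since $\psi(x,a)=\psi(x+1,b)=0$,

$$\delta_x(1)\ge\delta_x(a)\ge0\ge\delta_x(b)\ge\delta_x(A).$$

Thus $\psi\in\mathcal R$. If $b<a$, then $\delta_x(b)\ge\delta_x(a)$, so both vanish and $a$ is also a maximizer at $x+1$. If $L\phi>0$, then $\delta_x$ is strictly decreasing and $b<a$ is impossible. $\square$

The next lemma allows us to verify (3) instead of exhibiting $\nu$.

**Lemma 2.** *Under (B1) and (B2), conditions (B3)–(B5) are equivalent to (3).*

**Proof:** One direction was shown above. Assume (3), fix $(x,a)$, and consider the linear program

$$\min\{\ell_{x,a}W:\ V,W\in\mathcal V,\ \psi\in\mathcal R,\ W-\rho PV-\psi=r\}.$$

It is feasible, with $V=\tau$ and $W=T\tau$. By (3), its value is at least $-Lr(x,a)/\rho$. Its dual maximizes $\langle\nu,r\rangle$ subject to (B4) and (B5). By strong duality, an optimal $\nu$ exists and satisfies (B3). $\square$

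In the examples we write $u(x)=V(x-1)-V(x)$ for $2\le x\le X$, and $u(1)=u(X+1)=0$.

### 3.1 Example 1. Tri-diagonal MDPs with Convex Cost-to-go

Krishnamurthy [2023, Sec. 5] asks whether $\mathcal I$ can handle convex value functions in cost minimization without requiring supermodularity. Here is a class where it can.

From state $x$, the chain moves up with probability $\lambda(x)$, where $\lambda(X)=0$. For $x\ge2$, it moves down with probability $s(x)t_a$, where $0=t_1<\dots<t_A=1$. Otherwise it stays at $x$. Assume $s>0$ and $\max\lambda+\max s\le1$. The cost is

$$-r(x,a)=f(x)+s(x)c(a),\qquad c\ge0,\quad c(1)=0.$$

**Corollary 1.** *Suppose $f$ and $-\tau$ are increasing and convex, $s$ is increasing and concave, and $\lambda$ is convex. Then Theorem 1 applies with $\alpha_{x,a}=s(x+1)/s(x)$, and the optimal cost-to-go is increasing and convex. In the discounted case, take $\tau=0$.*

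**Proof:** Let $\mathcal V$ be the cone of decreasing vectors. The rewards decrease in $x$, and (A2) holds since $\lambda(x)+s(x+1)\le1$. This gives (B1). With $y(x)=u(x+1)-u(x)$ for $x<X$,

$$Q_V(x,a)=-f(x)+\rho V(x)-\rho\lambda(x)u(x+1)+s(x)[\rho t_au(x)-c(a)],$$

$$LQ_V(x,a)=\rho\,s(x+1)(t_{a+1}-t_a)\,y(x).$$

So $LQ_V\ge0$ if and only if $-V$ is increasing and convex. This gives (B2).

To verify (3), let $V,W\in\mathcal V$ and $\psi=W-Q_V\in\mathcal R$. Put $m(x)=\psi(x,1)/s(x)$. Then (R1)–(R4) give $m\ge0$, $y\ge0$ and $0\le m(x+1)-m(x)\le\rho y(x)$. Also

$$-W(x)=f(x)-\rho V(x)+\rho\lambda(x)u(x+1)-s(x)m(x).$$

Central second differences obey the product rule

$$\Delta^2(gh)(x)=h(x)\Delta^2g(x)+g(x+1)[h(x+1)-h(x)]-g(x-1)[h(x)-h(x-1)].$$

Apply it with $g=\lambda$ and with $g=s$, using $\lambda(X)=0$ when $x=X-1$. For $1<x<X$, this yields

$$\Delta^2(-W)(x)\ge\rho\,[1-\lambda(x-1)-s(x+1)]\,y(x)\ge0.$$

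Since $W\in\mathcal V$, the vector $-W$ is also increasing. So (3) holds and Lemma 2 applies. $\square$

Second difference calculations of this kind are familiar in queueing control [Koole, 2006]. Here they verify $\mathcal I$ for a $Q$ function that need not be supermodular.

*Numerical example.* Take $X=7$, $A=2$, $s(x)=x/10$, $\lambda(x)=(7-x)/20$, $c(2)=4.5$ and $f(x)=-\tau(x)=x(x-1)/2$. For $\rho=1$,

$$Q_\tau(x,2)-Q_\tau(x,1)=x(x-5.5)/10,$$

so $Q_\tau$ is neither supermodular nor submodular.

For any $\rho$, reversing the order of both states and actions gives an MDP that satisfies (A1), (A2) and (A5). It also satisfies (B1)–(B5), with the reciprocal multipliers. However, in the original labels, the monotone vector $V=(5/\rho,0,\dots,0)$ makes action 2 uniquely optimal in state 2 and action 1 uniquely optimal elsewhere. So Proposition 1 fails to apply for every choice of multipliers. The same is true of any condition that guarantees monotone maximizers for all increasing continuation values of the reversed model.

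### 3.2 Example 2. Optimal Allocation with Perturbed Bi-diagonal Matrices

Let $0\le p_1<\dots<p_A\le1$ and $0\le\epsilon<\min_a(p_{a+1}-p_a)$. Under action $a$, the chain jumps to $X$ with probability $\epsilon_a=(A-a)\epsilon$. From $x\ge2$, it moves to $x-1$ with probability $p_a$. Otherwise it stays at $x$. These are the matrices of Krishnamurthy [2023, Sec. 3.3].

Let $r(x,a)=-f(x)-c(a)$ and $\alpha\equiv1$. Put $d(1)=0$ and $d(x)=f(x)-f(x-1)$ for $x\ge2$. Define

$$\kappa_a=1-\frac{\epsilon}{p_{a+1}-p_a},\qquad\kappa=\min_a\kappa_a,\qquad y(x)=\kappa u(x+1)-u(x).$$

Direct calculation gives, for $x<X$,

$$P_x(a)V-P_{x+1}(a)V=(1-p_a-\epsilon_a)u(x+1)+p_au(x),\tag{5}$$

$$LQ_V(x,a)=\rho\,(p_{a+1}-p_a)[\kappa_au(x+1)-u(x)].\tag{6}$$

Since $u(1)=0$, the inequality $y\ge0$ implies $u\ge0$. Hence $LQ_V\ge0$ if and only if $y\ge0$, and likewise for strict inequalities.

Call a vector $g$ *$\kappa$-convex* if $g(2)\ge g(1)$ and $\kappa[g(x+1)-g(x)]\ge g(x)-g(x-1)$ for $1<x<X$.

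**Corollary 2.** *Suppose $\epsilon=0$ or the $p_a$ are equally spaced. If $f$ and $-\tau$ are $\kappa$-convex, then increasing optimal policies exist for every effort cost $c$ and every horizon. If $-\tau$ is not $\kappa$-convex, this conclusion fails for some $c$ with $N=1$.*

**Proof:** Take $\mathcal V=\mathbb R^X$. Then (B1) is automatic, and (6) gives (B2). Define $\nu$ by

$$\begin{aligned}\langle\nu,\psi\rangle={}&(p_{a+1}-p_a)\big\{\kappa[\psi(x,A)-\psi(x+1,A)]+[\psi(x,1)-\psi(x-1,1)]\big\}\\&-(1-p_A)L\psi(x,a)-p_1L\psi(x-1,a).\end{aligned}$$

For $x=1$, omit the second square bracket and the last term. (B5) follows from (R2)–(R4). (B3) holds because $Lr=0$ and

$$\langle\nu,r\rangle=(p_{a+1}-p_a)[\kappa d(x+1)-d(x)]\ge0.$$

By hypothesis, $\kappa_a=\kappa$ for all $a$ and $\epsilon_1=(1-\kappa)(p_A-p_1)$. Thus $\langle\nu,V\rangle=(p_{a+1}-p_a)y(x)=\ell_{x,a}V$. For $\psi=PV$, (5) shows that the expression in braces equals $(1-p_A)y(x)+p_1y(x-1)$, where $y(0)=0$. So $\langle\nu,PV\rangle=0$, which gives (B4). Theorem 1 now applies.

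The last statement follows from (6) and Lemma 3(iii) below, applied to $Q_\tau$. $\square$

For $\epsilon=0$, this is the convex penalty condition of Derman et al. [1976] and Ross [1983]. Krishnamurthy [2023, arXiv version, Appendix B] notes that his condition gives only degenerate policies for Ross's effort cost. Corollary 2 allows every effort cost $c(a)$, also when $\epsilon>0$.

## 4 Necessary and Sufficient Conditions

The textbook supermodularity conditions are unaffected by adding an action price to the rewards. The analog for $\mathcal I$ is a *neutral subsidy*, which we define as an element of

$$\mathcal H=\{h\in\mathcal R:\ Lh=0\}.$$

If $\alpha\equiv1$, these are exactly the arrays $h(x,a)=c(a)\ge0$. If $\alpha_{x,a}=s(x+1)/s(x)$ with $s>0$, they are the arrays $s(x)c(a)$ with $c\ge0$. Both facts follow from (4).

A *menu* is a finite nonempty set $H\subset\mathcal H$. In the MDP with menu $H$, an adversary observes the state in each period and announces some $h\in H$. The controller then chooses $a$ and receives $r(x,a)+h(x,a)$. The Bellman operator becomes

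$$T_HV=F_HQ_V,\qquad F_H\phi(x)=\min_{h\in H}\max_a\{\phi(x,a)+h(x,a)\}.$$

For $\rho<1$, $T_H$ is a monotone contraction, and we denote its fixed point by $V^H$. For a finite horizon, $V_N=\tau$ and $V_k=T_HV_{k+1}$.

A policy $\mu(x,h)$ is *optimal* if it maximizes $Q_V(x,\cdot)+h(x,\cdot)$ for every $x$ and every $h\in H$, where $V=V^H$ or $V=V_{k+1}$. This is subgame perfection, so it includes announcements that the adversary does not make in equilibrium. The policy is *increasing* if $\mu(\cdot,h)$ is increasing for each $h$. The menu $\{0\}$ gives the original MDP.

For a bound $B\in\mathbb R\cup\{\infty\}$, define the polyhedron of *self-consistent* vectors

$$\mathcal P_B=\Big\{V\in\mathbb R^X:\ V-Q_V\in\mathcal R,\ \ \sum_xV(x)\le B\Big\}.$$

The main case is $B=\infty$. By (R2), $LQ_V\ge0$ on $\mathcal P_B$. Our condition is that these constraints are never tight:

- **(C)** $\mathcal P_B$ is nonempty, and $LQ_V>0$ for every $V\in\mathcal P_B$.

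**Theorem 2.** *(i) Consider a discounted MDP with arbitrary rewards and transition matrices. Then (C) holds if and only if $\sum_xV^*(x)\le B$ and, for every menu $H$ with $\sum_xV^H(x)\le B$, every optimal policy is increasing. In particular, (C) implies that every optimal policy of the original MDP is increasing.*

*(ii) Assume (B1), and that some vector satisfies (B2). Then (B3)–(B5) hold if and only if increasing optimal policies exist for every $\tau$ satisfying (B2), every horizon $N$, and every menu for which $V_1,\dots,V_N\in\mathcal V$.*

*Remarks.* (i) To check (C), minimize each entry of $LQ_V$ over $\mathcal P_B$. For rational data this takes polynomial time. When $B=\infty$ in part (i), or $\mathcal V=\mathbb R^X$ in part (ii), the menus are unrestricted.

(ii) Each $V\in\mathcal P_B$ satisfies $V\ge TV$, hence $V\ge V^*$ and $\|V-V^*\|_1\le B-\sum_xV^*(x)$. So if $LQ_{V^*}>0$, then (C) holds for all $B\ge\sum_xV^*(x)$ close enough to this value. As $B$ varies, part (i) therefore covers every discounted MDP whose $Q$ function satisfies $\mathcal I$ strictly.

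(iii) Condition (C) says nothing about the iterates of value iteration. The proof uses a continuity argument in place of induction.

**Proof:** We use Lemma 3 below.

*Part (i), sufficiency.* Assume (C), and let $H$ be any menu with $\sum_xV^H(x)\le B$. For $t\in[0,1]$, let $U_t$ be the fixed point of the monotone $\rho$-contraction $(1-t)T+tT_H$. It is continuous in $t$, with $U_0=V^*$ and $U_1=V^H$. Since subsidies are nonnegative, $T\le T_H$, and so $U_t\le V^H$.

The set $S_H=\{t:LQ_{U_t}\ge0\}$ is closed. If $t\in S_H$, then by Lemma 3(ii),

$$U_t-Q_{U_t}=(1-t)\big(F_{\{0\}}Q_{U_t}-Q_{U_t}\big)+t\big(F_HQ_{U_t}-Q_{U_t}\big)\in\mathcal R .$$

Thus $U_t\in\mathcal P_B$, and (C) gives $LQ_{U_t}>0$. So $S_H$ is also open in $[0,1]$. It is therefore empty or all of $[0,1]$.

Now choose $V^\circ\in\mathcal P_B$. By (R2) and Lemma 3(ii), $V^\circ=T_{H^\circ}V^\circ$ for some menu $H^\circ$, that is, $V^\circ=V^{H^\circ}$. Then $1\in S_{H^\circ}$, so $0\in S_{H^\circ}$, which says that $LQ_{V^*}\ge0$.

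Consequently $0\in S_H$ for every menu $H$ as above. Hence $1\in S_H$ and $LQ_{V^H}>0$. Since $Lh=0$, Lemma 1 applied to $Q_{V^H}+h$ shows that every optimal policy is increasing.

*Part (i), necessity.* Let $\sum_xV^H(x)\le B$, and suppose $LQ_{V^H}(x,a)\le0$. Apply Lemma 3(iii) to $Q_{V^H}$, with $h$ so large that adding it to the menu leaves $F_HQ_{V^H}$ unchanged. The menu $H\cup\{h\}$ then has the same value function. It has an optimal policy with $\mu(x,h)=a+1$ and $\mu(x+1,h)=a$, a contradiction. So $LQ_{V^H}>0$ for all such $H$.

Taking $H=\{0\}$ and using Lemma 1 gives $V^*\in\mathcal P_B$. By (R2) and Lemma 3(ii), every element of $\mathcal P_B$ equals $V^H$ for some such $H$. This proves (C).

*Part (ii).* By Lemma 2, we may replace (B3)–(B5) by (3). Assume (3). If $k\ge1$ and $LQ_{V_{k+1}}\ge0$, then Lemma 3(ii) gives $V_k-Q_{V_{k+1}}\in\mathcal R$, so $LQ_{V_k}\ge0$. Backward induction from (B2) and Lemma 1 give increasing optimal policies.

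Conversely, suppose $V,W\in\mathcal V$ and $W-Q_V\in\mathcal R$, but $LQ_W(x,a)<0$. By (R2), $\tau=V$ satisfies (B2). Take $N=2$. Lemma 3(ii) gives a menu with $V_1=W$. Add a subsidy $h$ from Lemma 3(iii), applied to $Q_W$, that is large enough to leave $V_1$ unchanged. At time 0, every optimal policy has $\mu(x,h)=a+1$ and $\mu(x+1,h)=a$. $\square$

Part (ii) of the next lemma shows that $\mathcal R$ describes exactly what menus can do. Its construction is modeled on minimax representations of monotone, additively homogeneous maps; see Akian et al. [2018] and the work of Kolokoltsov, Rubinov and Singer cited there. Part (iii) adapts the price perturbation argument of Milgrom and Shannon [1994].

**Lemma 3.** *(i) For each state $i$ and nonnegative $c\in\mathbb R^A$, there is $h\in\mathcal H$ with $h(i,\cdot)=c$ that satisfies (R4) with equality for $x\ge i$, and (R3) with equality for $x<i$.*

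*(ii) Let $L\phi\ge0$ and $W\in\mathbb R^X$. Then $W-\phi\in\mathcal R$ if and only if $W=F_H\phi$ for some menu $H$.*

*(iii) If $L\phi(x,a)\le0$, there is $h\in\mathcal H$, with all entries arbitrarily large, such that $a+1$ maximizes $(\phi+h)(x,\cdot)$ and $a$ maximizes $(\phi+h)(x+1,\cdot)$. If $L\phi(x,a)<0$, both maximizers can be made unique.*

**Proof:** (i) We build $h$ one row at a time, with $\delta_x$ as in Lemma 1 for $\psi=h$.

For $x\ge i$, given $h(x,\cdot)\ge0$, determine row $x+1$ by $Lh(x,\cdot)=0$ and $\delta_x(A)=0$. By (4), $\delta_x$ is decreasing, so $\delta_x\ge0$. This gives (R3) and $h(x+1,\cdot)\ge0$.

For $x<i$, given $h(x+1,\cdot)\ge0$, determine row $x$ by $Lh(x,\cdot)=0$ and $\delta_x(1)=0$. Then $h(x,1)\ge0$. If $\delta_x(a)\le0$, then

$$\alpha_{x,a}h(x,a+1)=h(x+1,a+1)-\delta_x(a)\ge0,$$

and (4) gives $\delta_x(a+1)\le0$. By induction on $a$, row $x$ is nonnegative and (R4) holds.

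(ii) For $h\in\mathcal H$, the array $F_{\{h\}}\phi-\phi$ is the sum of $h$ and the regret of $\phi+h$. It lies in $\mathcal R$ by Lemma 1. For fixed $\phi$, the constraints in $W-\phi\in\mathcal R$ that involve $W$ all have the form $W(x)\ge\gamma W(x')+\text{constant}$, with $\gamma\ge0$. Such constraints are preserved by pointwise minima. Hence $F_H\phi-\phi\in\mathcal R$.

Conversely, let $\psi=W-\phi\in\mathcal R$. For each state $i$, take $h^i$ from part (i) with $c=\psi(i,\cdot)$. Compare the equalities for $h^i$ with (R3) and (R4) for $\psi$. By induction,

$$h^i(x,A)\ge\psi(x,A)\ \text{ for }x\ge i,\qquad h^i(x,1)\ge\psi(x,1)\ \text{ for }x\le i.$$

So $\max_a(\phi+h^i)(x,a)\ge W(x)$ for all $x$, with equality at $x=i$. Thus $W=F_H\phi$ for $H=\{h^1,\dots,h^X\}$.

(iii) Choose the row $h(x,\cdot)\ge0$ so that the increment of $(\phi+h)(x,\cdot)$ from $b$ to $b+1$ equals $K$ for $b<a$, equals $-L\phi(x,a)/(2\alpha_{x,a})$ for $b=a$, and equals $-K$ for $b>a$. Extend this row by part (i).

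In state $x+1$, the increment at $b$ is $\alpha_{x,b}$ times that in state $x$, plus $L\phi(x,b)$. For large $K$ it is positive for $b<a$ and negative for $b>a$. At $b=a$ it equals $L\phi(x,a)/2$. This gives the stated maximizers.

Finally, add a large multiple of the positive array $(j,b)\mapsto\prod_{l<j}\alpha_{l,1}$. This array lies in $\mathcal H$ and does not depend on the action. $\square$

It is natural to ask for a version of Theorem 2(i) with one-element menus, that is, with no adversary. The following result, proved in Appendix A, shows that no such version can be checked in polynomial time unless P = NP.

**Proposition 2.** *Given an MDP with rational data and $\rho=1/2$, it is coNP-hard to decide whether, for every $c\in\mathbb R^A$, every optimal policy for the rewards $r(x,a)+c(a)$ is increasing. The same holds with "some optimal policy" in place of "every optimal policy".*

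### 4.1 Example 3. Perturbed Bi-diagonal Matrices and Sigmoidal Costs

Consider the discounted model of Sec. 3.2, without the equal spacing assumption. Define $\beta=1-\rho+\rho(1-\kappa)p_A$ and

$$\theta_a(x,z)=\frac{d(x+1)+\rho p_az}{1-\rho+\rho p_a+\rho\epsilon_a},\qquad w(1)=0,\quad w(x+1)=\theta_1(x,w(x)).$$

**Corollary 3.** *For this model, with $\alpha\equiv1$ and $B=\infty$, condition (C) holds if and only if*

$$\kappa\,d(x+1)>\beta\,w(x),\qquad x=1,\dots,X-1.\tag{7}$$

*In particular, (7) implies that every optimal policy is increasing, for every effort cost $c$.*

**Proof:** For $\psi=V-Q_V$, (5) gives

$$\psi(x+1,a)-\psi(x,a)=(1-\rho+\rho p_a+\rho\epsilon_a)\,[\theta_a(x,u(x))-u(x+1)].\tag{8}$$

So (R3) and (R4) read

$$\theta_A(x,u(x))\le u(x+1)\le\theta_1(x,u(x)).\tag{9}$$

(R1) can always be arranged by adding a constant to $V$. Hence $u$ comes from an element of $\mathcal P_\infty$ if and only if $y\ge0$ and (9) holds for all $x<X$.

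We use two observations. First, suppose $u(x+1)$ is a convex combination of $\theta_1(x,u(x))$ and $\theta_A(x,u(x))$, and $LQ_V(x,\cdot)\ge0$. Then (8) is decreasing in $a$, and comparing $a=1$ with $a=A$ gives (9). Second,

$$\kappa\,\theta_A(x,z)-z=\frac{\kappa d(x+1)-\beta z}{1-\rho+\rho p_A}.\tag{10}$$

Assume (7). On $\mathcal P_\infty$, the upper bound in (9) gives $u\le w$ by induction. The lower bound and (10) then give $y>0$.

To see that $\mathcal P_\infty$ is nonempty, define $u(x+1)=\theta_A(x,u(x))$. If $0\le u(x)\le w(x)$, then $y(x)>0$ by (10). So $u(x+1)>0$, and $LQ_V(x,\cdot)>0$ by (6). The first observation gives (9), and hence $u(x+1)\le w(x+1)$. By induction, $u$ comes from $\mathcal P_\infty$. Thus (C) holds.

Conversely, assume (C). For $t\in[0,1]^{X-1}$, define

$$u(x+1)=(1-t_x)\theta_1(x,u(x))+t_x\theta_A(x,u(x)).$$

The set of $t$ for which $y\ge0$ is closed, and it is nonempty because $\mathcal P_\infty$ is. For such $t$, the first observation shows that $u$ comes from $\mathcal P_\infty$, so $y>0$. The set is therefore also open, and equals the whole cube. Taking $t_x=1$ and $t_j=0$ for $j<x$ gives $u(x)=w(x)$. By (10), $y(x)>0$ is then (7). $\square$

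For $\epsilon=0$, (7) says that each cost increment exceeds an exponentially weighted average of the earlier ones, started from zero. If also $p_1>0$, then any strictly increasing $f$ satisfies (7) for $\rho$ near 1. This agrees with Stidham and Weber [1989], who need no convexity in undiscounted left-skip-free queues.

*Numerical example.* Take $\epsilon=0$, $\rho=0.96$, $p_1=0.375$ and the sigmoidal cost $f=(0,1,3,6,8,9)$. The two sides of (7) are

$$(1,\ 2,\ 3,\ 2,\ 1)\qquad\text{and}\qquad(0,\ 0.1,\ 0.29,\ 0.561,\ 0.7049).$$

So every discounted optimal policy is increasing, for any number of actions and any effort costs. By continuity, (7) also holds for small $\epsilon>0$.

Now take $A=2$, $c(2)-c(1)=2.5\rho(p_2-p_1)$, $\tau=0$ and $N=2$. At time 0, action 2 is optimal only in state 4. So induction along value iteration started from zero cannot prove this result.

## 5 Summary and Discussion

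*Summary.* Condition $\mathcal I$ confines the regrets of an MDP to the cone $\mathcal R$. Theorem 1 uses this fact inductively and strictly extends Proposition 1. Theorem 2 uses it at the fixed point of Bellman's equation, and shows that the resulting conditions are exact for monotonicity under menus of neutral subsidies.

*Discussion 1. Scope of Necessity.* The necessity statements concern all admissible menus. An individual MDP can have a monotone optimal policy and still fail (C) with $B=\infty$. Lowering $B$ weakens both the condition and the robustness that it guarantees.

*Discussion 2. Choice of Multipliers.* Our conditions are linear once $\alpha$ is fixed, but a joint search over $\alpha$ and $\nu$ is not a linear program. We do not know its complexity.

## Appendix A. Proof of Proposition 2

Consider a simple graph with $n\ge2$ vertices, Laplacian $\Lambda$ and maximum cut size $m$. Deciding whether $m\ge k$, for a given positive integer $k$, is NP-complete [Garey et al., 1976]. By convexity, $m=\max_{z\in[0,1]^n}z'\Lambda z$. Throughout, $\alpha\equiv1$.

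**Construction.** For $i\le n$, block $i$ consists of the states $(i,0),(i,1),(i,2)$. Block $n+1$ consists of $(n+1,0),(n+1,1)$. Order the $X=3n+2$ states lexicographically. Let $A=n+2$ and $\eta=1/(4nX)$. For $V\in\mathbb R^X$, define

$$z_i=V(i,1)-V(i,0),\qquad\omega_i=1-\eta(\Lambda z)_i\qquad(i\le n),$$

$$\sigma=\sum_{i\le n}[V(i,2)-2V(i,1)+V(i,0)],\qquad\xi=\eta^2(k-\tfrac12)+\eta\sigma.$$

We specify the MDP through $Q_V$. Let $Q_V(x,1)=\frac1{2X}\sum_jV(j)$. Let the increment $D_b(x)=Q_V(x,b+1)-Q_V(x,b)$ equal $-4$ on the blocks before block $b$, and $4$ on the blocks after it. On block $b$, its values are $(0,1,1+\omega_b)$ if $b\le n$, and $(0,\xi)$ if $b=n+1$.

In each state, at most one $D_b$ depends on $V$. Its coefficients sum to zero and have absolute value at most $n\eta=1/(4X)$. So $Q_V=r+\frac12PV$ for rational rewards and stochastic matrices that are computable in polynomial time.

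**Case $m<k$.** Fix $c$, and let $V$ be the value function for the rewards $r+c$. For $i\le n$, the function

$$g_i(t)=\max_a\{Q_V((i,0),a)+c(a)+t\,\mathbf 1(a>i)\}$$

is convex, increasing and 1-Lipschitz. On block $i$, $V$ takes the values $g_i(0)$, $g_i(1)$ and $g_i(1+\omega_i)$. Hence $z\in[0,1]^n$ and $\omega_i\in[\frac12,\frac32]$. Convexity gives $V(i,2)-V(i,1)\ge\omega_iz_i$. Therefore

$$\sigma\ge-\eta\,z'\Lambda z\ge-\eta m,\qquad\xi\ge\eta^2/2.$$

So $LQ_V\ge0$. The entries of $LQ_V$ that depend on $V$ are $\omega_i$, $3-\omega_i$ and $\xi$, and each is at least $\eta^2/2$.

**Case $m\ge k$.** Let $z\in\{0,1\}^n$ be a maximum cut, and put $\xi_0=\eta^2(k-\frac12-m)\in(-1,-\eta^2/2]$. Define $c(1)=0$ and

$$c(b+1)-c(b)=-3(1-z_b)\quad(b\le n),\qquad c(n+2)-c(n+1)=-\xi_0/2.$$

Evaluate the $D_b$ at this $z$ and at $\xi=\xi_0$. Put

$$G(x)=\sum_b\,[D_b(x)+c(b+1)-c(b)]^+,\qquad V=G+\frac1X\sum_jG(j).$$

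On block $i\le n$, $V$ is a constant plus $z_i\,(0,1,1+\omega_i)$. So $V$ reproduces the chosen $z$, and gives $\sigma=-\eta m$ and $\xi=\xi_0$.

On any block $i$, the increments of $Q_V+c$ are positive for $b<i$ and negative for $b>i$. Hence $\max_a(Q_V+c)=Q_V(\cdot,1)+G=V$, so $V$ is the value function. The unique optimal action is $n+2$ in state $(n+1,0)$ and $n+1$ in state $(n+1,1)$. In both states it beats every other action by at least $\eta^2/4$. So no optimal policy is increasing.

**Removing ties.** Number the states $1,\dots,X$, and add $\zeta xa$ to the rewards, where $\zeta=\eta^2/(40XA)$. For every $c$, this changes the optimal $Q$ function by at most $2\zeta XA=\eta^2/20$.

If $m\ge k$, the two unique optimal actions above are unchanged. If $m<k$, the entries of $LQ_V$ that do not depend on $V$ increase by $\zeta$, and the others change by at most $\eta^2/5$. All entries are then positive, so by Lemma 1 every optimal policy is increasing, for every $c$.

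Thus, for the perturbed MDP, each of the two properties in Proposition 2 holds exactly when $m<k$. $\square$
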